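# Slack-Free Conditions for Double-Sum Parameterized LMIs: Minimal Size and Order-Optimal Accuracy among Extensions of the Kim–Lee Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sufficient conditions for a parameterized linear matrix inequality (PLMI) that is a double convex sum with $r$ rules. The conditions are slack-free: each linear matrix inequality (LMI) is a fixed scalar combination of the coefficient matrices. Kim and Lee gave such a condition with $r2^{r-1}$ LMIs. For every $r\ge3$ we give a strictly less conservative one with the same number of LMIs. We prove that no slack-free extension of their condition has fewer LMIs, and that ours admits no strict slack-free improvement of the same size. For a budget of $N=q^{r-1}\ge r2^{r-1}$ LMIs, we show that the best worst-case accuracy of a slack-free extension is $1/(q^2\min\{q,r\})$, up to absolute constants. An explicit family attains this order, which is smaller by a factor $\min\{q,r\}$ than that of any slack-free triangulation condition.

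## I. Introduction

PLMIs in the form of a double convex sum arise throughout Takagi–Sugeno (T-S) fuzzy control and polytopic robust control. They consist of infinitely many inequalities, so in practice they are replaced by finitely many sufficient LMIs.

Some replacements add slack matrices [3], while others keep the original decision variables. The second group includes the lemma of Tuan et al. [2], its refinement in [7], the basic Pólya conditions [4], [9], and the basic triangulation conditions [5], [6]. Kim and Lee [1] used Young's inequality to improve on [2], at the cost of $r2^{r-1}$ LMIs. They later treated nested sums [8].

This letter asks how far the condition of [1] can be improved without slack variables. We consider LMIs that are fixed scalar combinations of the coefficient matrices and that certify the PLMI on the whole simplex. Such a condition is an *extension* if it accepts all data accepted by [1]. We prove the following.

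1. For $r\ge3$, there is a strictly less conservative extension with exactly $r2^{r-1}$ LMIs (Theorem 1 and Corollary 1).
2. No extension has fewer LMIs, and none of that size strictly improves on Theorem 1 (Theorem 2).
3. With $N=q^{r-1}\ge r2^{r-1}$ LMIs, the best accuracy of an extension, as defined in Section II, has order $1/(q^2\min\{q,r\})$, uniformly in $r$ and $N$ (Theorems 3 and 4). The slack-free triangulation, Pólya and nested conditions achieve at best the orders $q^{-2}$, $(rq)^{-1}$ and $(1+\log q)^{-2}$, respectively (Corollary 2).

Several tools come from earlier work. The minimal-face argument in Theorem 1 is standard in copositivity theory; see Gaddum [10] and Dickinson [11]. The construction in Theorem 3 lies between two known ones. Rounding all coordinates with a common threshold corresponds to the Freudenthal triangulation, and rounding them independently corresponds to tensor Bernstein conditions on a grid, as used in [13]. A probabilistic treatment of Bernstein approximation on the simplex appears in [12]. The lower bound in Theorem 4 ends with a standard volume comparison.

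*Notations:* $\mathbb I_r=\{1,\dots,r\}$ with $r\ge2$, and $\Delta=\{h\in\mathbb R^r:h\ge0,\ \mathbf 1^Th=1\}$. The indicator vector of $S\subseteq\mathbb I_r$ is $\mathbf 1_S$, and $e_i=\mathbf 1_{\{i\}}$. Euler's number is $\mathrm e$. We write $S\setminus i$ for $S\setminus\{i\}$ and $u\odot v=\frac12(uv^T+vu^T)$. The symbols $\prec,\preceq$ refer to the semidefinite order.

## II. Problem Formulation

Let $\Phi_{ij}=\Phi_{ij}^T\in\mathbb R^{n\times n}$ for $i,j\in\mathbb I_r$. These data may depend affinely on decision variables. For a symmetric $X\in\mathbb R^{r\times r}$, put $\Phi[X]=\sum_{i,j}X_{ij}\Phi_{ij}$. The PLMI is

$$\Phi[hh^T]=\sum_{i=1}^r\sum_{j=1}^r h_ih_j\Phi_{ij}\prec0\qquad\forall h\in\Delta. \tag{1}$$

For $i\in S\subseteq\mathbb I_r$, define the row sum

$$R_i(S)=\Phi[e_i\odot\mathbf 1_S]=\tfrac12\sum_{j\in S}(\Phi_{ij}+\Phi_{ji}).$$

**Lemma 1** (Theorem 1 of [1]). *The PLMI (1) holds if $R_i(S)\prec0$ for all $i\in S\subseteq\mathbb I_r$.*

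A *slack-free condition*, or simply a condition, is a finite set $\mathcal X$ of symmetric $r\times r$ matrices, chosen independently of the data. It stands for the LMIs $\Phi[X]\prec0$, $X\in\mathcal X$, and its *size* is $|\mathcal X|$. The following notions refer to all $n$ and all data.

- $\mathcal X$ is *valid* if its LMIs imply (1).
- $\mathcal X$ *covers* $\mathcal Y$ if the LMIs of $\mathcal Y$ imply those of $\mathcal X$.
- $\mathcal X$ is an *extension* if it is valid and covers the condition of Lemma 1.
- $\mathcal X$ has *accuracy* $\varepsilon>0$ if its LMIs hold whenever some $P\succ0$ satisfies

$$\Phi_{ii}\succeq-P\quad\forall i,\qquad \Phi[hh^T]\prec-\varepsilon P\quad\forall h\in\Delta. \tag{2}$$

Thus $\varepsilon$ is a relative margin in (1) that guarantees acceptance, in the spirit of the error bounds in [9]. The cross terms need not be bounded. Every condition has accuracy $1$, since (2) is then impossible.

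Our problem is to find the least conservative extensions of a given size.

## III. Main Results

Two lemmas reduce comparisons between conditions to linear algebra. Put $D_{ij}(X)=X_{ii}+X_{jj}-2X_{ij}$.

**Lemma 2.** *Suppose that some scalar data satisfy the LMIs of $\mathcal Y$. Then these LMIs imply $\Phi[X]\prec0$ if and only if $X$ is a nonzero nonnegative combination of members of $\mathcal Y$.*

*Proof.* Sufficiency is clear. For necessity take $n=1$. The strict system is solvable, so its solutions are dense among those of the nonstrict system. Hence $\Phi[Y]\le0$ for all $Y\in\mathcal Y$ implies $\Phi[X]\le0$, and Farkas' lemma applies. Also $X\ne0$, since $\Phi[X]<0$ for some data. ∎

**Lemma 3.** *A condition $\mathcal X$ covers Lemma 1 if and only if every $X\in\mathcal X$ is nonzero and satisfies*

$$X_{ij}\ge0,\qquad D_{ij}(X)\ge0\qquad\forall i,j. \tag{3}$$

*Proof.* Each $e_i\odot\mathbf 1_S$ with $i\in S$ satisfies (3), so Lemma 2 gives necessity.

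For sufficiency we use the argument of [1], with (3) in place of Young's inequality. Fix $x\neq0$ and put $A_{ij}=\frac12x^T(\Phi_{ij}+\Phi_{ji})x$. By (3),

$$x^T\Phi[X]x\le\sum_iX_{ii}\Big(A_{ii}+\sum_{j\ne i}\max\{A_{ij},0\}\Big).$$

Each bracket equals $x^TR_i(S)x<0$ for some $S\ni i$. Some $X_{ii}$ is positive, by (3) and $X\ne0$. ∎

We can now state the first new condition. Call a nonempty $S\subseteq\mathbb I_r$ *of type II* if $|S|\ge2$ and $r-|S|$ is even, and *of type I* otherwise.

**Theorem 1.** *The PLMI (1) holds if, for all $i\in S\subseteq\mathbb I_r$,*

$$R_i(S)\prec0\quad\text{when $S$ is of type I},\qquad \sum_{j\in S\setminus i}R_j(S)\prec0\quad\text{when $S$ is of type II}. \tag{4}$$

*Proof.* Suppose (1) fails. Then for some $x\ne0$, the symmetric matrix $A$ of the previous proof satisfies $h^TAh\ge0$ at some $h\in\Delta$. Let $S$ be a minimal set that supports such a point, and let $h$ maximize $h^TAh$ over the points of $\Delta$ supported in $S$.

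By minimality, $h_i>0$ for all $i\in S$. The Lagrange condition therefore gives $(Ah)_i=h^TAh\ge0$ for $i\in S$. Hence

$$\mathbf 1_T^TAh\ge0\qquad\forall T\subseteq S. \tag{5}$$

If $S$ is of type I, then $\mathbf 1_S^TAh=\sum_{i\in S}h_i\,x^TR_i(S)x<0$, contradicting (5).

If $S$ is of type II, choose $j\in S$ with $h_j$ smallest and put $T=S\setminus j$. Then $T$ is of type I, and $h=h_j\mathbf 1_S+\sum_{i\in T}(h_i-h_j)e_i$. Thus

$$\mathbf 1_T^TAh=h_j\,x^T\Big(\sum_{i\in T}R_i(S)\Big)x+\sum_{i\in T}(h_i-h_j)\,x^TR_i(T)x<0,$$

which again contradicts (5). ∎

**Corollary 1.** *Condition (4) is an extension of size $r2^{r-1}$. For $r\ge3$ it is strictly less conservative than Lemma 1.*

*Proof.* There is one LMI for each pair $(i,S)$, and each is a sum of LMIs of Lemma 1.

For strictness take $n=1$, $\Phi_{11}=1-r$, $\Phi_{1j}=\Phi_{j1}=1$, $\Phi_{jj}=-2$ and $\Phi_{jk}=-1$ for distinct $j,k\ge2$. If $1\notin S$, all row sums are negative. If $1\in S$, then $R_1(S)=|S|-r$ and $R_j(S)=1-|S|$ for $j\in S\setminus1$. So all row sums are negative except $R_1(\mathbb I_r)=0$, and Lemma 1 fails. The set $\mathbb I_r$ is of type II, and each of its inequalities adds $r-1\ge2$ row sums. Hence (4) holds. ∎

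The next result shows that neither the size nor the conservatism of (4) can be reduced for free.

**Theorem 2.**

1. *Every extension has size at least $r2^{r-1}$.*
2. *Every valid condition of size at most $r2^{r-1}$ that covers (4) is equivalent to (4).*

*Proof.* For nonempty $S$, let $\mathcal F_S$ be the set of matrices $d\odot\mathbf 1_S$ with $d\ge0$ supported in $S$. Put

$$L_S(X)=\sum_{i,j\in S}D_{ij}(X)+\sum_{(i,j)\notin S\times S}X_{ij}.$$

If $X$ satisfies (3), then $L_S(X)\ge0$, with equality exactly when $X\in\mathcal F_S$. The nonzero rows of a nonzero member of $\mathcal F_S$ are exactly those indexed by $S$. So different sets $\mathcal F_S$ meet only in $0$.

*Part 1.* Let $\mathcal X$ be an extension, and let $V$ be the span of $\mathcal X\cap\mathcal F_S$. Take $v$ supported in $S$ and $h=\mathbf 1_S+tv$ with $t\ge0$ small. By validity and Lemma 2, $hh^T=\sum_{X\in\mathcal X}\lambda_X(t)X$ with $\lambda_X(t)\ge0$.

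Since $L_S(hh^T)=O(t^2)$, Lemma 3 gives $\lambda_X(t)=O(t^2)$ for $X\notin\mathcal F_S$. Hence $\mathbf 1_S\mathbf 1_S^T+2t\,v\odot\mathbf 1_S$ is within $O(t^2)$ of $V$. It follows that $\mathbf 1_S\mathbf 1_S^T\in V$, and then that $v\odot\mathbf 1_S\in V$. The diagonal of $v\odot\mathbf 1_S$ is $v$, so $\dim V\ge|S|$. Summing over $S$ gives $|\mathcal X|\ge\sum_S|S|=r2^{r-1}$.

*Part 2.* Such a condition $\mathcal X$ is an extension. By the count in Part 1, each of its members lies in some $\mathcal F_S$. Let $C_S$ be the cone generated by the vectors $d\ge0$ supported in $S$ with $d\odot\mathbf 1_S\in\mathcal X$. Let $C_S^*$ be the corresponding cone for (4). It is generated by the $e_i$ for type I and by the $\mathbf 1_{S\setminus i}$ for type II, where $i\in S$.

By Lemma 2, each member of $\mathcal X$ is a nonnegative combination of the matrices of (4). Applying $L_S$ gives $C_S\subseteq C_S^*$. It remains to prove the reverse inclusion, which is clear for singletons.

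By validity, every $h\ge0$ supported in $S$ has a representation $hh^T=\sum_{W\subseteq S}\mu^W\odot\mathbf 1_W$ with $\mu^W\in C_W$. Evaluating the diagonal and $D_{ij}$ gives

$$\sum_W\mu^W_i=h_i^2,\qquad \sum_{W\not\ni j}\mu_i^W+\sum_{W\not\ni i}\mu_j^W=(h_i-h_j)^2. \tag{6}$$

In particular, if $h_i=h_j$ and $\mu_i^W>0$, then $j\in W$.

First let $S$ be of type II. Take $j\in S$, $T=S\setminus j$ and $h=\mathbf 1_T+te_j$ with $t>0$. For $i\in T$, only $\mu_i^T$ and $\mu_i^S$ can be nonzero. By (6), $\sum_W\mu_j^W=t^2$ and $\mu_i^T=(1-t)^2+O(t^2)$, so $\mu_i^S=2t+O(t^2)$. Thus $\mu^S/(2t)\to\mathbf 1_T$ as $t\to0$. Since $C_S$ is closed, $C_S=C_S^*$.

Now let $T$ be of type I with $u=|T|\ge2$, and let $i\in T$. Choose $j\notin T$, and put $S=T\cup\{j\}$ and $U=S\setminus i$. Then $S$ is of type II. Take

$$h=ue_i+(u-1)\mathbf 1_U,\qquad w=(u-1)e_i-\mathbf 1_U .$$

We have $0=(w^Th)^2=\sum_{W\subseteq S}(w^T\mu^W)(w^T\mathbf 1_W)$. Every term is nonnegative:

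- For $W=S$, we have $w^T\mathbf 1_S=-1$. Also $w^T\mu^S\le0$, because $w^T\mathbf 1_{S\setminus l}=-1-w_l\le0$ for all $l\in S$.
- For $W=U$, the term is $u\,\mathbf 1^T\mu^U$.
- Any other $W$ omits an element of $U$, on which $h$ is constant. So $\mu^W=\mu_i^We_i$, and the term is $(u-1)(u-|W|)\mu_i^W$.

All terms therefore vanish. Hence $\mu^U=0$, and $\mu^W=0$ whenever $|W|<u$. The second identity in (6) for the pair $(i,j)$ now reads $\mu_i^T=1$. So $e_i=\mu^T\in C_T$, and $C_T=C_T^*$. ∎

Any further slack-free improvement of (4) thus needs more LMIs. We construct larger extensions by placing the values $h_i$ on a one-dimensional grid that is refined where many of them lie close together.

Fix an integer $k\ge1$ and put $\kappa=\min\{k,r\}$. Let $b$ range over the nonnegative integer vectors with $kr<\mathbf 1^Tb\le(k+1)r$, and set

$$\nu_i=|\{j:b_j=b_i\}|,\qquad s_i=\big\lceil\sqrt{\kappa\nu_i/r}\,\big\rceil .$$

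Let $c$ range over the integer vectors with $0\le c_i\le2s_i$, and set $m_i=b_i+c_i/(2s_i)$. Divide the indices with odd $c_i$ into classes $B$ according to the value of $(b_i,c_i)$. Put $\sigma_B=1/(2s_i)$ for $i\in B$, and define

$$X^{b,c}=mm^T-\sum_B\sigma_B^2\,\mathbf 1_B\mathbf 1_B^T . \tag{7}$$

**Theorem 3.** *The LMIs $\Phi[X^{b,c}]\prec0$, for all $(b,c)$ as above, form an extension. It has accuracy $1/(4k^2\min\{k,r\})$ and size at most $6r\,\mathrm e^{2r}(6k+10)^{r-1}$.*

*Proof.* The size is estimated in Appendix A. For the other claims we use

$$\mathbf 1^Tm>kr,\qquad \sum_B\sigma_B^2|B|^2\le\sum_i\frac{\nu_i}{4s_i^2}\le\frac{r^2}{4\kappa}. \tag{8}$$

*Validity.* Given $h\in\Delta$, put $g=(k+1)rh$ and $b_i=\lfloor g_i\rfloor$. This $b$ is admissible. Write $g_i=b_i+(a_i+p_i)/s_i$ with $a_i\in\{0,\dots,s_i-1\}$ and $p_i\in[0,1)$, and group the indices by the value of $(b_i,a_i)$.

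For each group draw two uniform variables $U,U'$ on $[0,1]$, all independently. For $i$ in that group, let $\xi_i$ and $\xi_i'$ be the indicators of $U<p_i$ and $U'<p_i$. Put $c_i=2a_i+\xi_i+\xi_i'$. Then $\mathbb E m=g$.

If $i,j$ lie in different groups, then $m_i,m_j$ are independent and $i,j$ never share a class. So $\mathbb EX^{b,c}_{ij}=g_ig_j$.

If they lie in the same group, possibly with $i=j$, then $\xi_i-\xi_i'$ and $\xi_j-\xi_j'$ never have opposite signs. Their product is therefore the indicator that $i,j$ belong to a common class. The expectation of the entry subtracted in (7) is then

$$\frac{\mathbb E[(\xi_i-\xi_i')(\xi_j-\xi_j')]}{4s_i^2}=\frac{2\operatorname{Cov}(\xi_i,\xi_j)}{4s_i^2}=\operatorname{Cov}(m_i,m_j).$$

Thus $\mathbb EX^{b,c}=gg^T$, and the LMIs imply $\Phi[gg^T]\prec0$.

*Covering Lemma 1.* We check Lemma 3 for $X=X^{b,c}$. Put $\sigma_i=\sigma_B$ for $i\in B$, and $\sigma_i=0$ when $c_i$ is even. Since $m_i\ge\sigma_i$, all entries of $X$ are nonnegative. By (8), $\mathbf 1^TX\mathbf 1>0$.

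If $i=j$ or $i,j$ share a class, then $D_{ij}(X)=0$. Otherwise $D_{ij}(X)=(m_i-m_j)^2-\sigma_i^2-\sigma_j^2$. Split each interval $[b_i,b_i+1]$ into $s_i$ equal cells. This is consistent, because $b_i=b_j$ implies $s_i=s_j$. The set $[m_i-\sigma_i,m_i+\sigma_i]$ is a cell when $c_i$ is odd and a cell endpoint when $c_i$ is even. Different classes give different cells. Hence $|m_i-m_j|\ge\sigma_i+\sigma_j$, and $D_{ij}(X)\ge0$.

*Accuracy.* Fix $(b,c)$. Choose $J_B$ uniformly in each class $B$, independently, and put

$$y=m+\sum_B\sigma_B\big(|B|e_{J_B}-\mathbf 1_B\big).$$

Then $y\ge0$, $\mathbf 1^Ty=\mathbf 1^Tm$, and

$$\mathbb E\,yy^T=X^{b,c}+\sum_B\sigma_B^2|B|\operatorname{Diag}(\mathbf 1_B).$$

Under (2), the bounds (8) give

$$\Phi[X^{b,c}]=\mathbb E\,\Phi[yy^T]-\sum_B\sigma_B^2|B|\sum_{i\in B}\Phi_{ii}\prec\Big(-\varepsilon k^2r^2+\frac{r^2}{4\kappa}\Big)P .$$

The right side is zero for $\varepsilon=1/(4k^2\kappa)$. ∎

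Up to absolute constants, no extension has a better relation between size and accuracy.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $r\ge2$, $N\ge r2^{r-1}$ and $q=N^{1/(r-1)}$. Let $\varepsilon^*(r,N)$ be the infimum of the accuracies of extensions of size at most $N$. Then*

$$\frac{10^{-5}}{q^2\min\{q,r\}}\le\varepsilon^*(r,N)\le\frac{C}{q^2\min\{q,r\}}.$$

*Proof.* The size in Theorem 3 is at most $(C_0k)^{r-1}$, where $C_0=192\,\mathrm e^4$. If $q\ge C_0$, use $k=\lfloor q/C_0\rfloor\ge q/(2C_0)$. If $q<C_0$, use (4), which has accuracy $1$. In both cases $C=2C_0^3$ suffices. The lower bound is proved in Appendix B. ∎

We compare this with three earlier slack-free families, counting their LMIs as listed.

- A *triangulation condition* [5], [6] consists of the matrices $u\odot v$, where $u,v$ are equal or distinct vertices of a common cell of a simplicial partition of $\Delta$.
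- The *Pólya condition* of degree $p\ge2$ [4], [9] consists of the matrices $\alpha\alpha^T-\operatorname{Diag}(\alpha)$, for nonnegative integer vectors $\alpha$ with $\mathbf 1^T\alpha=p$.
- The *nested condition* of order $p\ge2$ is the list of LMIs in [8, Theorem 3], applied to $f(h)=(\mathbf 1^Th)^{p-2}\Phi[hh^T]$. It has one LMI for each $i$ and each setting of at least $(r-1)\lfloor p/2\rfloor$ binary parameters. With all parameters equal to $1$, the LMI is $\frac1p\,\partial_if(\mathbf 1)\prec0$.

**Corollary 2.** *There is an absolute constant $c_0>0$ with the following property. If a triangulation, Pólya or nested condition with $q^{r-1}$ LMIs has accuracy $\varepsilon$, then, respectively,*

$$\varepsilon\ge\frac{c_0}{q^2},\qquad \varepsilon\ge\frac{c_0}{rq},\qquad \varepsilon\ge\frac{c_0}{(1+\log q)^2}.$$

*Moreover, no Pólya condition covers Lemma 1.*

*Proof.* See Appendix B. ∎

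**Remark 1.** Condition (4) has the same decision variables and the same total row size $nr2^{r-1}$ as Lemma 1, so it can replace Lemma 1 in any design. The two coincide for $r=2$. Theorem 2 says that (4) is maximal at this size. It does not say that (4) covers every other condition of this size.

**Remark 2.** The constants in Theorems 3 and 4 are large and have not been optimized, so the comparison with Corollary 2 concerns orders of magnitude. The guaranteed gain has order $\min\{q,r\}$ over triangulation conditions. Over Pólya conditions it has order $q\min\{q,r\}/r$, which is a gain only when $q\gg\sqrt r$. Our lower bounds do not address slack variables, larger block LMIs, or conditions adapted to the data.

## IV. Examples

Both examples are computed exactly.

**Example 1.** Let $r=3$ and $n=1$, with symmetric data $\Phi_{ii}=\Phi_{23}=-1$ and $\Phi_{12}=\Phi_{13}=t$. Then

$$\Phi[hh^T]=-h_1^2+2th_1(h_2+h_3)-(h_2+h_3)^2,$$

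so (1) holds exactly for $t<1$. The row sums of proper subsets are $-1$, $-2$ and $t-1$. Those of $\mathbb I_3$ are $2t-1$, $t-2$ and $t-2$. Lemma 1 therefore requires $t<1/2$, whereas Theorem 1 certifies the whole range $t<1$.

**Example 2.** Consider the scalar discrete-time T-S system

$$x^+=\sum_{i=1}^3h_i(A_ix+B_iu),\qquad u=\sum_{j=1}^3h_jF_jQ^{-1}x,$$

with $(A_1,A_2,A_3)=(a,0,1)$, $(B_1,B_2,B_3)=(1,2,2)$ and $a\ge1$. As in [1], the stabilization PLMI has

$$\Phi_{ij}=\begin{bmatrix}-Q&A_iQ+B_iF_j\\A_iQ+B_iF_j&-Q\end{bmatrix}.$$

By homogeneity take $Q=1$, and use $g_i=A_i+B_iF_i$ as variables. Then $\Phi[X]\prec0$ means $|\sum X_{ij}G_{ij}|<\sum X_{ij}$, where $G$ is symmetric with $G_{ii}=g_i$ and

$$G_{12}=g_1+\frac{g_2}4-\frac a2,\qquad G_{13}=g_1+\frac{g_3+1}4-\frac a2,\qquad G_{23}=\frac{g_2+g_3}2 .$$

The PLMI forces $|g_i|<1$. At $h=(\frac12,\frac12,0)$ it also forces $3g_1+\frac32g_2-a>-4$, so $a<8.5$ is necessary. Lemma 1 requires $g_1+G_{12}+G_{13}>-3$, so it is infeasible for every $a\ge6.75$.

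Condition (4) is feasible for every $a\in[1,8.5)$. Take all $g_i=g<1$. Every $G_{ij}$ is then less than $1$, which gives the upper inequalities. The lower inequalities are strict positivity conditions on $H_{ij}=1+G_{ij}$, so by continuity it suffices to check them at $g=1$. There $H_{ii}=H_{23}=2$ and $H_{13}>H_{12}=\frac94-\frac a2>-2$. The row sums over singletons and pairs are positive. The three full row sums exceed $-2$, $2$ and $2$, so any two of them have a positive sum. Theorem 1 thus recovers the exact feasibility range of this PLMI.

## V. Conclusions

Among slack-free extensions of the Kim–Lee condition, the minimal size is $r2^{r-1}$. For $r\ge3$, condition (4) is a strict improvement of that size and cannot itself be improved at that size. With $q^{r-1}\ge r2^{r-1}$ LMIs, the best accuracy of an extension has order $1/(q^2\min\{q,r\})$. Sharp constants in Theorem 4, and a classification of all maximal extensions of minimal size, are left open.

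## Appendix A. The Size Bound in Theorem 3

Since $2\lceil\sqrt t\,\rceil+1\le2\sqrt t+3\le4+t$, the number of pairs $(b,c)$ is at most $\sum_b\prod_i(4+\kappa\nu_i/r)$.

Put $\nu_i'=|\{j<i:b_j=b_i\}|$. If a value occurs $\nu$ times in $b$, then $\nu_i'+1$ runs through $1,\dots,\nu$ on the corresponding indices. Moreover,

$$\prod_{t=1}^{\nu}\Big(4+\frac{\kappa t}r\Big)\ge\frac{\nu!}{\nu^\nu}\Big(4+\frac{\kappa\nu}r\Big)^{\nu}\ge\mathrm e^{-\nu}\Big(4+\frac{\kappa\nu}r\Big)^{\nu}.$$

As $\kappa\le r$, the size is therefore at most $\mathrm e^r\sum_b\prod_i(5+\kappa\nu_i'/r)$.

For fixed $b_1,\dots,b_{i-1}$, the sum of $\nu_i'$ over all values of $b_i$ is $i-1\le r$. We sum over $b_r$ first. It has at most $r$ admissible values, so it contributes at most $5r+\kappa\le6r$.

Put $\theta=(k+1)/(k+2)$. Since $b_1+\dots+b_{r-1}\le(k+1)r$, we have $1\le\mathrm e^r\theta^{b_1+\dots+b_{r-1}}$. Insert this factor and sum over $b_{r-1},\dots,b_1$ in turn. Each sum contributes at most

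$$\sum_{b_i\ge0}\theta^{b_i}\Big(5+\frac{\kappa\nu_i'}r\Big)\le5(k+2)+\kappa\le6k+10 .$$

The product of these bounds is $6r\,\mathrm e^{2r}(6k+10)^{r-1}$. ∎

## Appendix B. The Lower Bounds

The claimed bounds on $\varepsilon$ are immediate when $\varepsilon>1/5$, since $q\ge1$. So let $\mathcal X$ have accuracy $\varepsilon\le1/5$, and put $\eta=\varepsilon/(1-\varepsilon)$. Then $\eta\le1/4$ and $\eta\le5\varepsilon/4$.

The scalar data $\Phi_{ij}=-1$ satisfy (2) with $P=1$. Hence $\mathbf 1^TX\mathbf 1>0$ for all $X\in\mathcal X$, and we normalize so that $\mathbf 1^TX\mathbf 1=1$.

**Lemma 4.** *Let $M>0$, and let a finite family of vectors $w$ satisfy $\sum_ww_i^2\le M$ for every $i$. Then $\sum_ww^TXw\ge-\eta M$ for all $X\in\mathcal X$.*

*Proof.* For $\varepsilon<\varepsilon'<1$, the scalar data $\Phi_{ij}=-\varepsilon'-(1-\varepsilon')M^{-1}\sum_ww_iw_j$ satisfy (2) with $P=1$. So $\Phi[X]<0$. Let $\varepsilon'\downarrow\varepsilon$. ∎

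Put $d=r-1$ and $\ell=\lceil2\mathrm eq\rceil$. Let $Z$ be the set of $z\in\Delta$ whose first $d$ entries lie in $\{0,1,\dots,\ell-1\}/(\ell d)$. Then $|Z|=\ell^d$.

**Lemma 5.** *If $Z$ is covered by at most $q^d$ balls of radius $\rho$ in the norm $\|\cdot\|_1$, then $\rho\ge1/(4\mathrm eq)$.*

*Proof.* Drop the last coordinate and scale by $\ell d$, so that the points of $Z$ become integer points. The unit cubes centered at the points in one ball have disjoint interiors and lie in a ball of radius $(\rho\ell+\frac12)d$. That ball has volume $((2\rho\ell+1)d)^d/d!\le(\mathrm e(2\rho\ell+1))^d$. Hence $\ell\le\mathrm eq(2\rho\ell+1)\le2\mathrm eq\rho\ell+\ell/2$. ∎

*Proof of the lower bound in Theorem 4.* Let $\mathcal X$ be an extension of size at most $q^d$. We show that every $z\in Z$ is close to $X\mathbf 1$ for some $X\in\mathcal X$.

Let $B_1,\dots,B_p$ be the maximal index sets on which $z$ is constant. Then $p\le\min\{\ell+1,r\}\le8\min\{q,r\}$. Put $g_a=\mathbf 1_{B_a}-(\mathbf 1_{B_a}^Tz)\mathbf 1$, so that $g_a^Tz=0$.

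By validity, Lemma 2 and the normalization, $zz^T$ is a convex combination of members of $\mathcal X$. By Lemma 3, every member with positive weight has $D_{ij}=0$ whenever $z_i=z_j$. At least one such member $X$ also satisfies $\sum_ag_a^TXg_a\le0$. Fix it and put $y=X\mathbf 1$.

Choose $\zeta\in\{\pm1\}^r$ with $\zeta^T(y-z)=\|y-z\|_1$. Let $\tau_a$ be the mean of $\zeta$ on $B_a$. Let $f_a$ equal $\zeta-\tau_a\mathbf 1$ on $B_a$ and zero elsewhere. The entries of $f_a$ sum to zero, so $f_a^Tz=0$ and

$$f_a^TXf_a=-\tfrac12\sum_{i,j\in B_a}(f_a)_i(f_a)_jD_{ij}(X)=0 .$$

Let $w$ run over the $2p$ vectors $f_a,g_a$. Then $\sum_ww^TXw\le0$, and $\sum_ww_i^2\le4+2=6$ for every $i$. Put $\beta=\big(\sum_w(w^Ty)^2\big)^{1/2}$ and $\tilde w=w-(w^Ty)\mathbf 1$. We obtain

$$\sum_w\tilde w^TX\tilde w=\sum_ww^TXw-\beta^2\le-\beta^2,\qquad \sum_w\tilde w_i^2\le(\sqrt6+\beta)^2 .$$

Lemma 4 gives $\beta\le\sqrt\eta\,(\sqrt6+\beta)$, so $\beta\le2\sqrt{6\eta}$. Since $\zeta=\sum_a(f_a+\tau_a\mathbf 1_{B_a})$, $\mathbf 1^Ty=1$ and $|\tau_a|\le1$,

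$$\|y-z\|_1=\sum_a\big(f_a^Ty+\tau_ag_a^Ty\big)\le\sqrt{2p}\,\beta\le\sqrt{384\,\eta\min\{q,r\}} .$$

Lemma 5 now yields $384\,\eta\min\{q,r\}\ge1/(16\mathrm e^2q^2)$. Hence $\varepsilon\ge1/(7680\,\mathrm e^2q^2\min\{q,r\})$, and $7680\,\mathrm e^2<10^5$. ∎

*Proof of Corollary 2.* Suppose $u\odot v\in\mathcal X$ with $u,v\in\Delta$. Choose a sign vector $\zeta$ with $\zeta^T(u-v)=\|u-v\|_1$, and put $w=\zeta-\frac12\zeta^T(u+v)\mathbf 1$. Then $|w_i|\le2$ and $w^T(u\odot v)w=-\frac14\|u-v\|_1^2$. Lemma 4 gives

$$\|u-v\|_1\le4\sqrt\eta . \tag{9}$$

For a triangulation condition, (9) and convexity put every point of $\Delta$ within $4\sqrt\eta$ of a vertex. There are at most $q^d$ vertices, so Lemma 5 gives $4\sqrt\eta\ge1/(4\mathrm eq)$.

For the Pólya condition, take $\alpha=(\lceil p/2\rceil,\lfloor p/2\rfloor,0,\dots,0)$. The normalized matrix satisfies

$$D_{12}(X)=\frac{(\alpha_1-\alpha_2)^2-p}{p(p-1)}\le-\frac1p .$$

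By Lemma 3, the condition does not cover Lemma 1, whatever its accuracy. Lemma 4 with $w=e_1-e_2$ gives $\eta\ge1/p$. Finally, $q^d=\binom{p+d}{d}\ge(p/d)^d$ gives $p\le rq$.

For the nested condition, $\partial_1f(\mathbf 1)$ is a positive multiple of $\Phi[u\odot v]$, where $u=\mathbf 1/r$ and $v=u+\frac2p(e_1-u)$. Since $\|u-v\|_1\ge2/p$, (9) gives $\eta\ge1/(4p^2)$. The number of LMIs gives $q\ge2^{\lfloor p/2\rfloor}$, so $p\le1+2\log_2q$.

In each case $\varepsilon\ge4\eta/5$ gives the stated bound. ∎
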